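# The exact linear convergence rate of the doubly proximal generalized alternating direction method of multipliers for calibrating random correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liu, Zhang and Yao proved that the doubly proximal generalized alternating direction method of multipliers (DP-GADMM) converges linearly when the subdifferentials involved are piecewise linear. They tested it by calibrating a random $n\times n$ matrix, a problem which violates this hypothesis. We determine the rate on that problem, to leading order as $n\to\infty$, as an explicit function of the relaxation factor $\alpha$, the penalty $\beta$ and the two proximal parameters. A fixed penalty needs order $n^{1/2}$ iterations per digit. The best penalty needs only order $n^{1/4}$, and we find both this penalty and its rate with their exact constants. Proximal terms do not improve the leading term of the best rate. At a given penalty they can help exactly when $\alpha>5/3$ and $\beta$ lies in an explicit window of order $n^{3/10}$.

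**Keywords.** Linear convergence rate; Generalized alternating direction method of multipliers; Optimal penalty parameter; Correlation matrix; Local semicircle law.

## 1. Introduction

We study the separable convex model

$$\min\ \tfrac12\|X-C\|^2+\tfrac12\|Y-C\|^2\quad\text{s.t.}\quad X-Y=0,\quad X\in S^n_+,\quad Y\in\mathcal B.\tag{1.1}$$

Here $C$ is symmetric, $\|\cdot\|$ is the Frobenius norm, $S^n_+$ is the positive semidefinite cone, and

$$\mathcal B=\{Y=Y^\top:\ \ell\le Y_{jj}\le h,\quad |Y_{jk}|\le h'\ \ (j\ne k)\}$$

with constants $h,h'>0$ and $\ell\le h$. For $\ell=h=h'=1$ this is the nearest correlation matrix problem [1, 2]. Alternating direction methods were applied to such models in [3].

With scalar proximal matrices, the DP-GADMM of Fang, He, Liu and Yuan [4] for (1.1) reads

$$\left\{\begin{aligned}
X^{k+1}&=\operatorname*{argmin}_{X\in S^n_+}\Big\{\tfrac12\|X-C\|^2-\langle\Lambda^k,X\rangle+\tfrac\beta2\|X-Y^k\|^2+\tfrac{\gamma_1}2\|X-X^k\|^2\Big\},\\
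Y^{k+1}&=\operatorname*{argmin}_{Y\in\mathcal B}\Big\{\tfrac12\|Y-C\|^2+\langle\Lambda^k,Y\rangle+\tfrac\beta2\|\alpha X^{k+1}+(1-\alpha)Y^k-Y\|^2+\tfrac{\gamma_2}2\|Y-Y^k\|^2\Big\},\\
\Lambda^{k+1}&=\Lambda^k-\beta\big(\alpha X^{k+1}+(1-\alpha)Y^k-Y^{k+1}\big),
\end{aligned}\right.\tag{1.2}$$

where $\alpha\in(0,2)$, $\beta>0$ and $\gamma_1,\gamma_2\ge0$. The case $\gamma_2=0$ is the P-GADMM. The case $\gamma_1=\gamma_2=0$ is the GADMM of Eckstein and Bertsekas [5], which becomes the classical ADMM when $\alpha=1$.

Extending work of Yang and Han [6], Peng, Liu, Zhang and Yao [7] proved linear convergence of the P-GADMM and the DP-GADMM for polyhedral constraint sets and piecewise linear subdifferentials. Their experiment is (1.1) with a random $C$. It shows iteration counts that grow with $n$, faster convergence as $\alpha$ and $\beta$ increase, and a gain which they attribute to the proximal terms. Since $S^n_+$ is not polyhedral, their theorem does not apply to it.

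Beyond the polyhedral case, linear convergence of ADMM is known under calmness [8] and, for semidefinite and conic programs, under strict complementarity [9, 10]. These rates involve regularity constants of the individual instance. Optimal parameters are known for certain quadratic programs [11], and nearly tight worst-case rates when one objective is smooth and strongly convex [12]. Neither block of (1.1) is smooth.

For random data, Hansen [13] studies the size of the correction made by the nearest correlation matrix. Random linear objectives over the correlation matrices are studied in [14, 15]; the picture of a solution living at the edge of the random spectrum, which we use below, appears in [14]. We know of no result that gives the leading term of an ADMM rate for these random problems.

We therefore ask: *what is the rate of (1.2) on the random problem of [7], and which parameters are best?* Let $\sigma^2$ be the variance of the off-diagonal entries of $C$, and put

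$$t=\frac h{\sigma\sqrt n},\qquad p\sim\frac2{3\pi}\Big(\frac{15\pi t}4\Big)^{3/5},\qquad L=\beta+\alpha(\gamma_1+\gamma_2),\qquad \chi=\frac{p\beta}2\Big(1+(1-\alpha)\frac\beta L\Big).\tag{1.3}$$

We prove that the convergence factor $\rho$ satisfies

$$1-\rho=(\alpha+o(1))\min\Big\{\beta t,\ \frac{1+\chi}L,\ \frac2L\Big\}$$

whenever $\beta$ is bounded away from zero and $\gamma_1,\gamma_2=O(\beta)$. The first term comes from the diagonal of the multiplier, and the third from the primal variables. The middle term comes from an oscillation between the trace of $X^k$ and the trace of $\Lambda^k$. Balancing only the primal and dual terms would miss the best penalty by a factor $\sqrt2$.

Section 2 collects notation and known results. Section 3 describes the solution of the random problem. Section 4 establishes the rate and its consequences. Section 5 compares them with the experiments of [7], and Section 6 concludes.

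## 2. Preliminaries

We write $\|\cdot\|_{\rm op}$ for the spectral norm and $\circ$ for the entrywise product. A symmetric matrix splits as $H=\operatorname{Diag}H+H^\circ$ into diagonal and off-diagonal parts, and as $H=H_+-H_-$ into positive and negative parts. Complex inner products are linear in the first argument. We write $a\lesssim b$ if $a\le n^{o(1)}b$, whereas $O(\cdot)$ and $\asymp$ hide only constants.

The map $H\mapsto H_+$ is the projection onto $S^n_+$. It is differentiable at a nonsingular $H$. In an eigenbasis of $H$, its derivative multiplies each entry by the divided difference of $\lambda\mapsto\lambda_+$ at the two corresponding eigenvalues. We also use Schur's inequality

$$\|(U^\top V)\circ H\|_{\rm op}\le\max_j\|Ue_j\|\,\max_j\|Ve_j\|\,\|H\|_{\rm op}.\tag{2.1}$$

Throughout, $\alpha\in(0,2)$ is fixed and the following condition holds.

**Condition (i).** The entries $C_{jk}$, $j<k$, are independent and have a common log-concave density, not depending on $n$, with mean $0$ and variance $\sigma^2$. Moreover $\max_j|C_{jj}|\le n^{1/4}$ with probability tending to one.

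Put $W=C^\circ/(\sigma\sqrt n)$. A log-concave density satisfies a Poincaré inequality [16]. By tensorization, for locally Lipschitz $f$,

$$\operatorname{Var}f(W)\le O(1/n)\,\mathbb E\|\nabla f(W)\|^2.\tag{2.2}$$

Let $\varrho$ be the semicircle law on $[-2,2]$, and let $m(z)=\int(\lambda-z)^{-1}d\varrho$.

**Lemma 2.1** (local semicircle law; [17, Theorems 2.6 and 2.9, Remark 2.7]). *For large $n$ there are events $\mathcal E_n$ of probability at least $1-n^{-100}$ on which $\|W\|_{\rm op}\le2+n^{-1/2}$ and*

$$\big|((W-z)^{-1})_{jk}-m(z)\delta_{jk}\big|\lesssim\sqrt{\frac{\operatorname{Im}m(z)}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}$$

*for all $j,k$ and all $z$ with $|\operatorname{Re}z|\le10$ and $n^{-9/10}\le\operatorname{Im}z\le10$.*

Let $\varrho_0$ be the translate of $\varrho$ to $[\varepsilon-4,\varepsilon]$, where $\varepsilon$ is chosen so that $\int\lambda_+\,d\varrho_0=t$. Define $p=\varrho_0((0,\infty))$. The density of $\varrho$ at $2-s$ is asymptotic to $\sqrt s/\pi$ as $s\downarrow0$. Hence

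$$t\sim\frac{4\varepsilon^{5/2}}{15\pi},\qquad p\sim\frac{2\varepsilon^{3/2}}{3\pi},\qquad \varepsilon\asymp n^{-1/5},\qquad p\asymp n^{-3/10},$$

in agreement with (1.3). Set

$$M_0=W-(2-\varepsilon)I,\qquad Z_0=(M_0)_+,\qquad G_0(z)=(M_0-z)^{-1},\qquad m_0(z)=m(2-\varepsilon+z).$$

Then $m_0(z)=-1+O(\sqrt{\varepsilon+|z|})$. On $\mathcal E_n$ we have $\lambda_{\max}(M_0)\le3\varepsilon/2$ and

$$|G_0(z)_{jk}-m_0(z)\delta_{jk}|\lesssim n^{-11/20}|\operatorname{Im}z|^{-1/2}\qquad\big(|z|=O(\varepsilon),\ |\operatorname{Im}z|\ge n^{-9/10}\big),\tag{2.3}$$

$$|G_0(\lambda)_{jk}-m_0(\lambda)\delta_{jk}|\lesssim n^{-1/2}\lambda^{-1/4}\qquad(3\varepsilon\le\lambda\le4).\tag{2.4}$$

For (2.4), average Lemma 2.1 over the circle $|z-\lambda|=\lambda/4$, using the trivial bound $O(1/\lambda)$ where $|\operatorname{Im}z|<n^{-9/10}$.

All estimates below are uniform on $\mathcal E_n$. Equivalently, they hold along every sequence of outcomes in these events, so we may pass to subsequences in proofs. We will twice shrink $\mathcal E_n$, keeping $\mathbb P(\mathcal E_n)\to1$.

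**Lemma 2.2** ([18, 10.1.4]). *Let a map be differentiable at a fixed point $\mathbf u^*$, with derivative of spectral radius less than one. Then this spectral radius is the supremum of $\limsup_k\|\mathbf u^k-\mathbf u^*\|^{1/k}$ over all orbits converging to $\mathbf u^*$.*

## 3. The solution of the random calibration problem

Let $Z$ be the projection of $W$ onto $\{Z\succeq0: Z_{jj}=t\text{ for all }j\}$. By Slater's condition there is $D=\operatorname{diag}(d_1,\dots,d_n)$ such that

$$Z=M_+,\qquad M=M_0-D.$$

Let $(\lambda_a,q_a)$ be orthonormal eigenpairs of $M$, and let $P$ be the projector onto its positive eigenspace. Put $G(z)=(M-z)^{-1}$ and $\mu_j=\sum_aq_a(j)^2\delta_{\lambda_a}$. The local law does not apply to $M$, because $d$ depends on $W$. The first three lemmas compare $M$ with $M_0$.

**Lemma 3.1.** *We have*

$$|(Z_0)_{jk}-t\delta_{jk}|\lesssim n^{-17/20},\qquad\|d\|\lesssim n^{3/20},\qquad\|Z\|_{\rm op}\lesssim n^{-1/10},\qquad\sum_{\lambda_a>3\varepsilon}\lambda_a\lesssim1.$$

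*Proof.* The integral of $-z(G_0(z)-m_0(z)I)/(2\pi\mathrm i)$ around the rectangle with corners $\pm\mathrm i\varepsilon$ and $2\varepsilon\pm\mathrm i\varepsilon$ equals $Z_0-tI$. The integrand is $O(1)$ where $|\operatorname{Im}z|<n^{-9/10}$, and (2.3) applies elsewhere. This gives the first bound.

Write $S=M_-$ and $S_0=(M_0)_-$, and put

$$\mathcal I=\langle Z-Z_0,M-M_0\rangle=\|Z-Z_0\|^2+\langle Z,S_0\rangle+\langle Z_0,S\rangle.$$

Since $SZ^{1/2}=0$, we have $-DZ^{1/2}=(Z-Z_0)Z^{1/2}+S_0Z^{1/2}$. By the Cauchy–Schwarz inequality,

$$t\|d\|^2=\|DZ^{1/2}\|^2\le(\|Z\|_{\rm op}+\|S_0\|_{\rm op})\,\mathcal I\le(5+\sqrt{\mathcal I})\,\mathcal I.$$

On the other hand $\mathcal I=\sum_j((Z_0)_{jj}-t)d_j\lesssim n^{-7/20}\|d\|$. Hence $\mathcal I\lesssim n^{-1/5}(5+\sqrt{\mathcal I})$. It follows that $\|Z-Z_0\|^2\le\mathcal I\lesssim n^{-1/5}$, which gives the second and third bounds. By the Hoffman–Wielandt inequality, $\sum_{\lambda_a>3\varepsilon}\lambda_a^2\le4\mathcal I$. Dividing by $3\varepsilon$ gives the last bound. ∎

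**Lemma 3.2.** *Uniformly in $j$,*

$$d_j=o(1),\qquad\|(Z^{1/2}-Z_0^{1/2})e_j\|=o(\sqrt t),\qquad\int_{\lambda>3\varepsilon}\lambda\,d\mu_j\lesssim n^{-3/5}.$$

*Proof.* Let $j=j(n)$. Let $D'$ agree with $D$ except possibly in its $j$th diagonal entry $d'_j$, and suppose that $d_j'\to s\in[-\frac12,\frac12]$. Put $M'=M_0-D'$, with resolvent $G'$. We claim that

$$\|(1+s)(M'_+)^{1/2}e_j-Z_0^{1/2}e_j\|=o(\sqrt t).\tag{3.1}$$

With $v=G_0(z)^\circ e_j$, the identity $G'=G_0+G'D'G_0$ gives

$$\big(1-d'_jG_0(z)_{jj}\big)G'(z)e_j=G_0(z)e_j+G'(z)D'v.\tag{3.2}$$

Take $z=\varepsilon\zeta$ with fixed nonreal $\zeta$. By (2.3), the scalar factor tends to $1+s$, and

$$\|G_0(z)e_j\|^2=\frac{\operatorname{Im}G_0(z)_{jj}}{\operatorname{Im}z}=O(\varepsilon^{-1/2}),\qquad\|G'D'v\|\le\frac{\|d\|\,\|v\|_\infty}{|\operatorname{Im}z|}\lesssim n^{-1/10}.\tag{3.3}$$

Thus $\|G'(z)e_j\|=O(\varepsilon^{-1/4})$, and for $\varphi(\lambda)=(\lambda-\zeta)^{-1}$,

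$$\|(1+s)\varphi(M'/\varepsilon)e_j-\varphi(M_0/\varepsilon)e_j\|=o(\varepsilon^{3/4}).\tag{3.4}$$

This extends to every continuous $\varphi$ with compact support. Indeed, $(\lambda-\mathrm i)\varphi(\lambda)$ is a uniform limit of linear combinations of functions $(\lambda-\zeta)^{-1}$ with nonreal $\zeta\ne\mathrm i$. By partial fractions, for any $c>0$ some linear combination of resolvent functions differs from $\varphi$ by at most $c/|\lambda-\mathrm i|$. This difference contributes $O(c\,\varepsilon^{3/4})$ to (3.4).

It remains to treat the eigenvalues of $M'$ above $3\varepsilon$. Since $t=Z_{kk}\ge M_{kk}$, every $d_k$ is at least $-3$, so these eigenvalues are at most $4$. Their sum is $\lesssim1$, by Lemma 3.1 and rank-one interlacing. If $(\lambda,q)$ is such an eigenpair with $\|q\|=1$, then $q=G_0(\lambda)D'q$, so

$$\big(1-d_j'G_0(\lambda)_{jj}\big)q(j)=\sum_{k\ne j}G_0(\lambda)_{jk}\,d_k\,q(k).$$

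By (2.4) and $|m_0|\le1$, we get $|q(j)|\lesssim n^{-9/20}\|d\|\lesssim n^{-3/10}$. Summing over these eigenpairs,

$$\sum_{\lambda>3\varepsilon}\lambda\,q(j)^2\lesssim n^{-3/5}=o(t).\tag{3.5}$$

Now choose $\varphi$ with $0\le\varphi(\lambda)\le\sqrt{\lambda_+}$ and equality for $\lambda\le3$. Multiplying (3.4) by $\sqrt\varepsilon$ and using (3.5) proves (3.1).

In particular $(M'_+)_{jj}=(1+o(1))\,t/(1+s)^2$. Monotonicity of the projection gives $((M'_+)_{jj}-t)(d_j-d_j')\ge0$. Taking $d'_j=\pm c$ with fixed $c\in(0,\frac12]$ shows that $|d_j|\le c$ for large $n$. Hence $d_j\to0$. The other two assertions are (3.1) and (3.5) with $D'=D$. ∎

**Lemma 3.3.** *Uniformly in $j$ and $r\in[0,\varepsilon]$,*

$$|\mu_j((r,\infty))-\varrho_0((r,\infty))|\le O(p|d_j|)+n^{-2/5+o(1)}.$$

*In particular, $P_{jj}=(1+o(1))p$ and $\|\operatorname{Diag}P-pI\|\lesssim\sqrt n\cdot n^{-2/5}$. Moreover $G(\mathrm i\varepsilon)_{jj}=-1+o(1)$ and $\operatorname{Im}G(\mathrm i\varepsilon)_{jj}=O(\sqrt\varepsilon)$.*

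*Proof.* Using (3.2) twice with $D'=D$ gives

$$G_{jj}=\frac{(G_0)_{jj}}{1-d_j(G_0)_{jj}}+\frac{v^\top Dv+v^\top DGDv}{(1-d_j(G_0)_{jj})^2}.$$

Put $\eta_0=n^{-7/20}$, and let $|z|=O(\varepsilon)$ and $\eta=\operatorname{Im}z\ge\eta_0$. The second numerator has modulus at most $\|v\|_\infty^2(\sqrt n\|d\|+\|d\|^2/\eta)\lesssim n^{-9/20}/\eta$. By (2.3) and $m_0=-1+O(\sqrt\varepsilon)$,

$$\Big|G(z)_{jj}-m_0(z)-\frac{d_j}{1+d_j}\Big|\le O(\sqrt\varepsilon\,|d_j|)+\frac{n^{-9/20+o(1)}}\eta.\tag{3.6}$$

This proves the assertions about $G(\mathrm i\varepsilon)_{jj}$.

Next we use Pleijel's inversion formula [19]. If a probability measure $\mu$ has Stieltjes transform $f$, and $z_1=r+\mathrm i\eta_0$, $z_2=3\varepsilon+\mathrm i\eta_0$, then

$$\pi\mu((r,3\varepsilon])=\operatorname{Im}\int_{z_1}^{z_2}f\,dz+\eta_0\operatorname{Re}\big(f(z_1)-f(z_2)\big)+O\big(\eta_0\operatorname{Im}(f(z_1)+f(z_2))\big).$$

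The formula follows by integrating the inequality $|\arctan s+\frac s{1+s^2}-\frac\pi2\operatorname{sgn}s|\le\frac{\pi/2}{1+s^2}$.

Apply it to $\mu_j$ and $\varrho_0$, and subtract. The real constant $d_j/(1+d_j)$ drops out. Deform the path so that it rises vertically to height $\varepsilon$, runs horizontally, and descends vertically. Then (3.6) bounds the difference by $O(p|d_j|)+n^{-9/20+o(1)}$. Finally, $\mu_j((3\varepsilon,\infty))\lesssim n^{-2/5}$ by Lemma 3.2. The statements about $P$ follow by taking $r=0$ and using the bounds on $d$. ∎

The next lemma is uniform over all diagonal directions. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

**Lemma 3.4.** *After shrinking $\mathcal E_n$, for each rational $\eta\in(0,1)$,*

$$\big\|Z\circ(\eta-M)^{-1}-t\big(-m(2+\eta)\Pi+\eta^{-1}(I-\Pi)\big)\big\|_{\rm op}=o(t).$$

*Proof.* By a diagonal argument, it suffices to prove this in probability for fixed $\eta$. Let $F=\psi(M_0)$ with $\psi(\lambda)=1/\max\{\eta-\lambda,\eta/2\}$. Then $\|F\|_{\rm op}=O(1)$, and $F$ is $O(1)$-Lipschitz in $W$ for the Frobenius norm. On $\mathcal E_n$ we have $F=-G_0(\eta)$. By Lemma 3.2 and (2.1), we may replace $Z\circ(\eta-M)^{-1}$ by $Z_0\circ F$. The diagonal entries of the latter are $-t\,m(2+\eta)+o(t)$.

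Let $N=Z_0^\circ\circ F^\circ$ and $T=N^2$. Lemma 3.1 and (2.4) give $\|N\|^2\lesssim n^{-7/10}$. The differential of $T_{jk}$ is

$$e_j^\top(dZ_0)\,c_{jk}+e_j^\top(dF)\,c'_{jk},\qquad (c_{jk})_l=F^\circ_{jl}N_{lk},\quad(c'_{jk})_l=(Z_0^\circ)_{jl}N_{lk},$$

plus the same expression with $j$ and $k$ exchanged.

The matrix $M_0$ is almost surely nonsingular. For $\lambda,\lambda'\le3\varepsilon/2$, the divided difference of the positive part is at most $4\varepsilon^2(2\varepsilon-\lambda)^{-1}(2\varepsilon-\lambda')^{-1}$. Put $R=(2\varepsilon-M_0)^{-1}$. As a linear form in $dW$, the first term of the differential therefore has norm at most $4\varepsilon^2\|Re_j\|\,\|Rc_{jk}\|$.

By (3.3), $\|Re_j\|^2=O(\|G_0(\mathrm i\varepsilon)e_j\|^2)=O(\varepsilon^{-1/2})$. Consequently

$$\sum_j\|Rc_{jk}\|^2=\|R\operatorname{diag}(Ne_k)F^\circ\|^2=O(\varepsilon^{-1/2})\|Ne_k\|^2.$$

Also $\sum_{j,k}\|c'_{jk}\|^2\lesssim n^{-7/10}\|N\|^2$. Thus, on $\mathcal E_n$,

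$$\sum_{j,k}\|\nabla T_{jk}\|^2\lesssim(\varepsilon^3+n^{-7/10})\|N\|^2\lesssim n^{-13/10}.$$

Off $\mathcal E_n$, this sum and $\|N\|^2$ are $O(n^4(1+\|W\|)^4)$, which contributes negligibly to their expectations. By (2.2),

$$\mathbb E\|T-\mathbb ET\|^2\lesssim n^{-23/10}=o(t^4).$$

The law of $W$ is invariant under permutations of the indices. Hence $\Pi(\mathbb ET)\Pi=c\,\Pi$ with $0\le c\le\mathbb E\|N\|^2/(n-1)=o(t^2)$. It follows that $\|N\Pi\|_{\rm op}^2=\|\Pi T\Pi\|_{\rm op}=o(t^2)$ in probability. Finally,

$$\mathbf 1^\top(Z_0\circ F)\mathbf 1/n=\operatorname{tr}(Z_0F)/n=(1+o(1))\,t/\eta,$$

which identifies the remaining block. ∎

Let $\Theta$ be the self-adjoint operator on symmetric matrices which, in the basis $(q_a)$, multiplies entry $(a,b)$ by $g(\lambda_a,\lambda_b)$. Here $g$ is symmetric and

$$g(\lambda,\lambda')=\begin{cases}1,&\lambda,\lambda'>0,\\ \lambda/(\lambda+2|\lambda'|),&\lambda>0\ge\lambda',\\ 0,&\lambda,\lambda'\le0.\end{cases}$$

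Its spectrum lies in $[0,1]$, and $\Theta I=\Theta P=P$. For a complex diagonal matrix $\Delta$ with $\|\Delta\|=1$, let $\omega_\Delta$ be the spectral measure of $\Theta$ at $\Delta$, and let $c_\Delta=|\operatorname{tr}\Delta|^2/n$. On diagonal matrices define

$$V_\kappa\Delta=\operatorname{Diag}\big(\Theta(1+\kappa\Theta)^{-1}\Delta\big).$$

**Lemma 3.5.** *The following hold uniformly in $\Delta$.*

*(a) $\lambda_{\min}(V_\kappa)=(1+o(1))t$, uniformly for $\kappa$ in compact subsets of $(-1,\infty)$.*

*(b) $\int_{[0,n^{-1/20}]}s\,d\omega_\Delta(s)\ge(1-c_\Delta-o(1))t$.*

*(c) $(1-o(1))p\le\omega_\Delta([n^{-1/4},1])\le\omega_\Delta((0,1])\le(2+o(1))p$.*

*(d) If $\operatorname{tr}\Delta=0$, then $\omega_\Delta([n^{-1/6},1])=o(p)$.*

*Proof.* Give the ordered pair $(a,b)$ the probability $\pi_{ab}=|q_a^\top\Delta q_b|^2=\pi_{ba}$. Then $g(\lambda_a,\lambda_b)$ has law $\omega_\Delta$, and $\lambda_a$ has law $\sum_j|\Delta_{jj}|^2\mu_j$.

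Define the probability measure $\tau=t^{-1}\sum_{a,b}(\lambda_a)_+\pi_{ab}\,\delta_{\lambda_b}$. The quadratic form of $Z\circ(\eta-M)^{-1}$ at the diagonal of $\Delta$ equals $t\int(\eta-\lambda)^{-1}d\tau$. Pass to a subsequence along which $c_\Delta\to c$. By Lemma 3.4 and uniqueness of Stieltjes transforms,

$$\tau\longrightarrow(1-c)\tilde\varrho+c\,\delta_0\quad\text{weakly},\tag{3.7}$$

where $\tilde\varrho$ is the semicircle law on $[-4,0]$. Note that $\int|\lambda|^{-1}d\tilde\varrho=-m(2)=1$. Fix a small $\eta\in(0,\frac13]$.

(b) If $\lambda_a>0$ and $\lambda_b<-\eta$, then $g=(1+o(1))\lambda_a/(2|\lambda_b|)\le n^{-1/20}$ by Lemma 3.1. These pairs and their transposes contribute $(1+o(1))\,t\int_{\lambda<-\eta}|\lambda|^{-1}d\tau$. Apply (3.7) and let $\eta\downarrow0$.

(a) We have $\langle V_\kappa\Delta,\Delta\rangle=\sum\pi_{ab}\,g/(1+\kappa g)$. The pairs just used make the same contribution, up to a factor $1+o(1)$. If $\lambda_a>0$ and $\lambda_b\ge-\eta$, then $g/(1+\kappa g)\ge\lambda_a$ for large $n$. These further pairs contribute at least $(c-o(1))t$, which proves the lower bound.

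For the upper bound take $\Delta=e_1e_1^\top$, so that $(\lambda_a,\lambda_b)$ has law $\mu_1\otimes\mu_1$. Then

$$\langle V_\kappa\Delta,\Delta\rangle\le\frac{\mu_1([-\varepsilon,\infty))^2}{1+\kappa}+t\int_{\lambda<-\varepsilon}\frac{d\mu_1}{|\lambda|}.$$

By Lemma 3.3, $\mu_1([-\varepsilon,\infty))\le2\varepsilon\operatorname{Im}G(\mathrm i\varepsilon)_{11}+t/\varepsilon=O(p)$, and $p^2=o(t)$. For $\lambda<-\varepsilon$ we have $1/|\lambda|\le(|\lambda|+\varepsilon)/(\lambda^2+\varepsilon^2)$. The last integral is therefore at most

$$-\operatorname{Re}G(\mathrm i\varepsilon)_{11}+\operatorname{Im}G(\mathrm i\varepsilon)_{11}+t/\varepsilon^2=1+o(1).$$

(c) The upper bound follows from $\omega_\Delta((0,1])\le2\max_jP_{jj}$. For fixed $s\in(0,1)$ and large $n$, $\lambda_a>s\varepsilon$ implies $g\ge n^{-1/4}$. By Lemma 3.3 this has probability $(1-O(s)+o(1))p$. Let $s\downarrow0$.

(d) Suppose $g\ge n^{-1/6}$ and $\lambda_a\ge\lambda_b$. For large $n$, either $\lambda_a\in(0,s\varepsilon]\cup(3\varepsilon,\infty)$, or else $\lambda_a>s\varepsilon$ and $\lambda_b\ge-\eta$. The first alternative has probability $(O(s)+o(1))p$. The second has probability at most $t\,\tau([-\eta,\infty))/(s\varepsilon)$, which is $(O(\eta^{3/2}/s)+o(1))p$ by (3.7) with $c=0$. Let $\eta\downarrow0$ and then $s\downarrow0$. ∎

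## 4. The linear convergence rate of the DP-GADMM

Write $\mathbf u^k=(X^k,Y^k,\Lambda^k)$ and $\gamma=\gamma_1+\gamma_2$. We first identify a KKT point and linearize (1.2) there.

The matrix $M$ is almost surely nonsingular, by a standard type of dimension count. Let $\Sigma$ be the semialgebraic set of singular symmetric $H$ with $\operatorname{Diag}H_+=tI$. For $H\in\Sigma$ and a positive diagonal $Q$, the matrix $QH_+Q-Q^{-1}H_-Q^{-1}$ is singular, and its positive part is $QH_+Q$. It therefore determines $Q$, and then $H$. Hence $\dim\Sigma+n<n(n+1)/2$, so the off-diagonal parts of the elements of $\Sigma$ form a null set. We remove this event from $\mathcal E_n$, together with the event $\max_j|C_{jj}|>n^{1/4}$.

Put

$$X^*=\sigma\sqrt n\,Z,\qquad S^*=\sigma\sqrt n\,M_-,\qquad\Lambda^*=X^*-2S^*-C.$$

By Lemmas 3.1 and 3.2, $X^*$ has diagonal entries $h$ and off-diagonal entries $o(1)$, and $D^*=C-X^*+S^*$ is a positive diagonal matrix. Since $C+\Lambda^*=X^*-2S^*$ and $C-\Lambda^*=X^*+2D^*$, the point $\mathbf u^*=(X^*,X^*,\Lambda^*)$ is a KKT point of (1.1).

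At $\mathbf u^*$, the first step of (1.2) projects $X^*-2S^*/(1+\beta+\gamma_1)$ onto $S^n_+$. The derivative of this projection is $(1+\beta+\gamma_1)\Theta(1+(\beta+\gamma_1)\Theta)^{-1}$. The second step projects $X^*+2D^*/(1+\beta+\gamma_2)$ onto $\mathcal B$, with derivative $H\mapsto H^\circ$. So the iteration map has a derivative $J$ at $\mathbf u^*$.

For complex $z\ne0$ put $\nu=(z-1)/\alpha$ and $\theta=1-1/z$. By the derivatives above, $(x/z,y,\Lambda)$ lies in the kernel of $J-z$ exactly when, for some diagonal $\Delta$,

$$\begin{gathered}x=\Theta\xi,\qquad\xi:=\Lambda-\beta(x-y)-\gamma_1\theta x,\\ y=y^\circ,\qquad\Lambda=-\Delta-(1+\gamma_2\theta)y,\\ \nu w=\beta(y-x),\qquad w:=\Lambda-\beta y.\end{gathered}\tag{4.1}$$

Define

$$a=1+\nu+\frac{\nu(1+\gamma_2\theta)}\beta,\qquad b=\frac{1+2\nu}a,\qquad\kappa=\gamma_1\theta+\frac{(1+\nu)(1+\gamma_2\theta)+\beta\nu}a.\tag{4.2}$$

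When $a\neq0$, eliminating $\Lambda$ and $w$ turns (4.1) into

$$y=y^\circ,\qquad x=ay+\frac\nu\beta\Delta,\qquad\xi=-\kappa x-b\Delta,\qquad x=\Theta\xi.\tag{4.3}$$

In particular, if also $b\ne0$ and $1+\kappa\Theta$ is invertible, then

$$z\text{ is an eigenvalue of }J\iff V_\kappa+\frac\nu{b\beta}\text{ is singular}.\tag{4.4}$$

**Lemma 4.1.** *For all $\beta>0$ and $\gamma_1,\gamma_2\ge0$, every sequence generated by (1.2) converges to $\mathbf u^*$. The convergence factor*

$$\rho=\rho(\beta,\gamma_1,\gamma_2):=\sup_{\mathbf u^0}\limsup_{k\to\infty}\|\mathbf u^k-\mathbf u^*\|^{1/k}$$

*is the spectral radius of $J$, and $\rho<1$. Every solution of (4.1) satisfies*

$$(1-|z|^2)(\|w\|^2+E)=\alpha|\nu|^2\big((2-\alpha)\|w\|^2+\alpha E\big)+2\alpha\beta\big(\langle\xi,x\rangle+\|y\|^2\big),\tag{4.5}$$

*where $E=\alpha\beta(\gamma_1\|x\|^2+\gamma_2\|y\|^2)/|z|^2$ and $\langle\xi,x\rangle=\langle\xi,\Theta\xi\rangle\ge\|x\|^2$.*

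*Proof.* From (4.1),

$$\operatorname{Re}\langle w,x-y\rangle=\beta\|x-y\|^2+\langle\xi,x\rangle+\|y\|^2+\operatorname{Re}\theta\,(\gamma_1\|x\|^2+\gamma_2\|y\|^2).$$

Take squared norms in $zw=w-\alpha\beta(x-y)$ and use $2|z|^2\operatorname{Re}\theta=\alpha^2|\nu|^2-(1-|z|^2)$. This gives (4.5).

For an eigenvalue with $|z|\ge1$, (4.5) forces $x=y=0$. Then $\Theta\Delta=0$ with $\Delta\ne0$, contrary to Lemma 3.5(a). So $J$ has spectral radius less than one, and $\mathbf u^*$ is an isolated fixed point. The KKT set is convex and consists of fixed points, so it equals $\{\mathbf u^*\}$.

Let $(x^k,y^k,l^k)=\mathbf u^k-\mathbf u^*$. For $k\ge1$, optimality and strong convexity give

$$\begin{aligned}\langle l^k-\beta(x^{k+1}-y^k)-\gamma_1(x^{k+1}-x^k),\,x^{k+1}\rangle&\ge\|x^{k+1}\|^2,\\ \langle-l^k-\gamma_2(y^k-y^{k-1}),\,y^k\rangle&\ge\|y^k\|^2.\end{aligned}$$

The same expansion now shows that

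$$\|l^k-\beta y^k\|^2+\alpha\beta\big(\gamma_1\|x^k\|^2+\gamma_2\|y^{k-1}\|^2\big)$$

decreases at step $k$ by at least $2\alpha\beta(\|x^{k+1}\|^2+\|y^k\|^2)$. Hence $x^k,y^k\to0$ and $l^k$ is bounded. Every cluster point of $\mathbf u^k$ is then a KKT point, so $\mathbf u^k\to\mathbf u^*$. Lemma 2.2 completes the proof. ∎

We next construct the slow eigenvalues, beginning with the real ones.

**Lemma 4.2.** *Uniformly in $\beta>0$ and $\gamma_1,\gamma_2\ge0$,*

$$1-\rho\le(\alpha+o(1))\min\{\beta t,\,2/L\}.$$

*Proof.* Consider real $\nu$ with $|\nu|\le3\min\{\beta t,2/L\}$. Then $\nu\to0$, $\nu/\beta\to0$ and $L\nu=O(1)$. By (4.2), $a,b\to1$ and $\kappa=1+L\nu+o(1)$. We may assume that $t\beta L\to k\in[0,\infty]$.

If $k<2$, take any $c\in(1,3)$ with $ck<2$. For $\nu\in[-c\beta t,0]$, the number $\kappa$ stays in a compact subset of $(-1,\infty)$. By Lemma 3.5(a), the continuous function $\lambda_{\min}(V_\kappa)+\nu/(b\beta)$ is positive at $\nu=0$ and negative at $\nu=-c\beta t$. By (4.4), $1-\rho\le c\alpha\beta t$. Let $c\downarrow1$.

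If $k\ge2$, there is a real $\nu=-(2+o(1))/L$ with $\kappa=-1$. The symmetric matrices with $x=PxP$ form a space of dimension at least $(\operatorname{tr}P)^2/2$, which exceeds $n$ by Lemma 3.3. Some nonzero $x$ in this space has zero diagonal. Since $\Theta x=x$, it solves (4.3) with $\Delta=0$. Hence $1-\rho\le(2\alpha+o(1))/L$. ∎

In the next two lemmas $K\ge1$ is fixed and

$$\beta\ge1/K,\qquad0\le\gamma_1,\gamma_2\le K\beta.\tag{4.6}$$

Then $L\asymp\beta$ and $\chi\asymp p\beta$.

**Lemma 4.3.** *Assume (4.6), $t\beta L\ge1$ and $\chi\le1$. Then $J$ has a nonreal eigenvalue with $1-|z|=(\alpha+o(1))(1+\chi)/L$.*

*Proof.* Put $\bar p=\operatorname{tr}P/n\sim p$ and $\Omega=\sqrt{\bar p\beta L}$. The hypotheses give $p\beta=O(1)$, $\Omega\to\infty$ and $\Omega=O(n^{3/20})$. Let

$$\nu=\frac{\mathrm i\Omega+\zeta}L,\qquad|\zeta-\zeta_0|\le1,\qquad\zeta_0=-1-\frac{\bar p\beta(\beta+\alpha^2\gamma+L)}{2L}=O(1).$$

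Then $\nu\to0$, $1/\beta=o(|\nu|)$ and $L\nu^2=-\bar p\beta+o(1)$. Both $a$ and $b$ are $1+\nu+O(|\nu|^2)$, and $\theta=\alpha\nu-\alpha^2\nu^2+O(|\nu|^3)$. Consequently

$$\kappa=1+\mathrm i\Omega+\zeta+\frac{\bar p\beta(\beta+\alpha^2\gamma)}L+o(1),\qquad\frac{b\beta\bar p}\nu=-\mathrm i\Omega+\zeta+\bar p\beta+o(1).\tag{4.7}$$

Split the diagonal matrices into the span of $I/\sqrt n$ and the traceless matrices. Since $V_\kappa I=\operatorname{Diag}P/(1+\kappa)$,

$$V_\kappa+\frac\nu{b\beta}=\begin{pmatrix}\dfrac{\bar p}{1+\kappa}+\dfrac\nu{b\beta}&\dfrac{f^\top}{1+\kappa}\\[2mm]\dfrac f{1+\kappa}&\mathcal K\end{pmatrix},\qquad f=\frac{\operatorname{Diag}P-\bar pI}{\sqrt n}.$$

By Lemma 3.3, $\|f\|\lesssim n^{-2/5}$. For a traceless $\Delta$ with $\|\Delta\|=1$,

$$\operatorname{Im}\langle\mathcal K\Delta,\Delta\rangle=(1+o(1))\frac p\Omega-\operatorname{Im}\kappa\int\frac{s^2}{|1+\kappa s|^2}\,d\omega_\Delta(s).$$

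The integrand is at most $(\operatorname{Im}\kappa)^{-2}$ for all $s$. For $s<n^{-1/6}$ it is $O(n^{-1/3})=o(\Omega^{-2})$, and it vanishes at $s=0$. By Lemma 3.5(c) and (d), the integral is $o(p/\Omega^2)$. Hence $\mathcal K$ is invertible, with $\|\mathcal K^{-1}\|_{\rm op}=O(\Omega/p)$.

The Schur complement of $\mathcal K$, multiplied by $(1+\kappa)b\beta/\nu$, is the analytic function of $\zeta$

$$1+\kappa+\frac{b\beta\bar p}\nu-\frac{b\beta}{\nu(1+\kappa)}\,f^\top\mathcal K^{-1}f.$$

Its last term is $O(\Omega\|f\|^2/p^2)\lesssim n^{-1/20}$. By (4.7), the function equals $2(\zeta-\zeta_0)+o(1)$ uniformly on the disc. Rouché's theorem gives a zero $\zeta=\zeta_0+o(1)$, and by (4.4) the number $z=1+\alpha\nu$ is an eigenvalue. Since $\beta+\alpha^2\gamma-\alpha L=(1-\alpha)\beta$,

$$1-|z|^2=\frac\alpha L\big(-2\zeta_0-\alpha\bar p\beta+o(1)\big)=\frac{2\alpha}L\big(1+\chi+o(1)\big).\qquad∎$$

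It remains to show that no eigenvalue is slower than these.

**Lemma 4.4.** *Assume (4.6), and put $\delta=\min\{\beta t,(1+\chi)/L,2/L\}$. Then $1-\rho\ge(\alpha-o(1))\delta$.*

*Proof.* Suppose that along a subsequence $J$ has an eigenvalue with $1-|z|\le c\alpha\delta$, where $c<1$ is fixed. Note that $\delta\le\sqrt{2t}\to0$. By (4.5), $\|w\|^2+E>0$ and

$$c\delta(\|w\|^2+E)\ge\tfrac12|\nu|^2\big((2-\alpha)\|w\|^2+\alpha E\big)+\beta\big(\langle\xi,x\rangle+\|y\|^2\big).\tag{4.8}$$

Thus $|\nu|^2=O(\delta)$. Since $|z|^2=1+2\alpha\operatorname{Re}\nu+\alpha^2|\nu|^2$, also $\operatorname{Re}\nu=O(\delta)$. Put $u=L\nu$. Then

$$a,b\to1,\qquad\operatorname{Re}u=O(1),\qquad\kappa=u+O(1).$$

By (4.3), $(1+\kappa\Theta)\xi=-b\Delta$ and $\|x\|^2=|a|^2\|y\|^2+|\nu/\beta|^2\|\Delta\|^2$. Together with (4.1), this gives

$$\begin{aligned}\|w\|^2&=\|\Delta\|^2+(1+o(1))(1+\beta)^2\|y\|^2,\\ E&=(1+o(1))\,\alpha\beta\gamma\|y\|^2+o(1)\|\Delta\|^2.\end{aligned}\tag{4.9}$$

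In particular,

$$\delta(\|w\|^2+E)\le(1+o(1))\,\beta\big(t\|\Delta\|^2+\max\{1,\delta L\}\|y\|^2\big).\tag{4.10}$$

After passing to a further subsequence, one of the following three cases holds.

*Case 1: $u$ is bounded and $\delta L\le1$.* There is a constant $k$ with $|1+\kappa s|^2\le1+ks$ on $[0,1]$. By Lemma 3.5(a),

$$\langle\xi,x\rangle\ge|b|^2\langle V_k\Delta,\Delta\rangle\ge(1-o(1))\,t\|\Delta\|^2.$$

With (4.10), this contradicts (4.8).

*Case 2: $u$ is bounded and $\delta L>1$.* Now $t\beta L>1$, so $\nu/\beta=O(t)=o(p)$. Since $\Theta I=\Theta P=P$, we have $\operatorname{tr}x=\langle\xi,P\rangle=\langle x,P\rangle$. Hence (4.3) gives

$$b\langle\Delta,P\rangle=-(1+\kappa)\frac\nu\beta\operatorname{tr}\Delta.$$

As $P_{jj}=(1+o(1))p$, it follows that $|\operatorname{tr}\Delta|=o(\sqrt n)\|\Delta\|$. On $[0,n^{-1/20}]$ both $1-s$ and $1+\kappa s$ tend uniformly to one. By Lemma 3.5(b),

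$$\langle\xi,x\rangle-\|x\|^2=\langle\xi,\Theta(1-\Theta)\xi\rangle\ge(1-o(1))\,t\|\Delta\|^2.$$

Therefore $\langle\xi,x\rangle+\|y\|^2\ge(1-o(1))(t\|\Delta\|^2+2\|y\|^2)$. Since $\delta L\le2$, this and (4.10) again contradict (4.8).

*Case 3: $|u|\to\infty$.* Then $\beta\to\infty$ and $\kappa$ is nonreal. So $\Delta\ne0$, and we normalize $\|\Delta\|=1$. The number $\langle\xi,x\rangle=-\kappa\|x\|^2-b\bar\nu/\beta$ is real. Taking imaginary parts gives $\|x\|^2\sim1/(\beta L)$, and then $\|y\|^2\sim1/(\beta L)$. By (4.9),

$$\|w\|^2=1+\beta/L+o(1),\qquad E=1-\beta/L+o(1).$$

Thus (4.8) yields $\langle\xi,x\rangle=O(\beta^{-2})$ and

$$(2c+o(1))\,\delta\ge|\nu|^2\Big(1+(1-\alpha)\frac\beta L\Big)+\frac2L.\tag{4.11}$$

If $\chi\to0$, this contradicts $\delta\le(1+\chi)/L$. Otherwise we may assume $1/\beta=O(p)$. For $s\ge n^{-1/4}$ we have $|1+\kappa s|^2\le(n^{1/4}+O(1))s+|\kappa|^2s^2$. Divide by $|1+\kappa s|^2$ and integrate against $\omega_\Delta$. By Lemma 3.5(c),

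$$(1-o(1))p\le O(n^{1/4})\langle\xi,x\rangle+|\kappa|^2\|x\|^2=o(p)+(1+o(1))\frac{L|\nu|^2}\beta.$$

So $|\nu|^2\ge(1-o(1))p\beta/L$. The right side of (4.11) is then at least $(2-o(1))(1+\chi)/L$, a contradiction. ∎

We can now state the convergence rate of the DP-GADMM.

**Theorem 4.1.** *Let Condition (i) hold, and fix $\alpha\in(0,2)$ and $K\ge1$. With probability tending to one, problem (1.1) has a unique KKT point, and the DP-GADMM (1.2) converges to it R-linearly from every starting point. Uniformly for $\beta\ge1/K$ and $0\le\gamma_1,\gamma_2\le K\beta$, its convergence factor satisfies*

$$1-\rho=(\alpha+o(1))\min\Big\{\beta t,\ \frac{1+\chi}L,\ \frac2L\Big\},$$

*where $t$, $L$ and $\chi$ are given by (1.3).*

*Proof.* Lemma 4.1 gives uniqueness and convergence, and Lemma 4.4 gives the lower bound. If $t\beta L<1$ or $\chi>1$, the minimum equals $\min\{\beta t,2/L\}$, and Lemma 4.2 gives the upper bound. Otherwise, combine Lemmas 4.2 and 4.3. ∎

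The following corollaries hold on the same events. The first is immediate.

**Corollary 4.1.** *For fixed $\beta>0$ and $\gamma_1,\gamma_2\ge0$,*

$$\rho=1-(1+o(1))\frac{\alpha\beta h}{\sigma\sqrt n}.$$

**Corollary 4.2.** *The best convergence factor is*

$$\inf_{\beta>0,\ \gamma_1,\gamma_2\ge0}\rho=1-(\alpha+o(1))\sqrt{h/\sigma}\;n^{-1/4}.$$

*A sequence of parameters attains this expansion if and only if $\beta\sim\sqrt{\sigma/h}\;n^{1/4}$ and $\gamma_1+\gamma_2=o(\beta)$.*

*Proof.* Such parameters have $\chi\to0$, so Theorem 4.1 gives $1-\rho\sim\alpha\sqrt t$.

Conversely, suppose $1-\rho\ge(\alpha-o(1))\sqrt t$. Lemma 4.2 gives $1-o(1)\le\beta\sqrt t\le L\sqrt t\le2+o(1)$. So (4.6) holds for some $K$, and $\chi\to0$. By Theorem 4.1, $\min\{\beta t,1/L\}\ge(1-o(1))\sqrt t$. Since $L\ge\beta$, this forces $\beta\sim L\sim t^{-1/2}$. ∎

**Corollary 4.3.** *Let $\beta=\beta_n$ be bounded away from zero, with $p\beta\to k\in[0,\infty]$. There are sequences $\gamma_1,\gamma_2\ge0$ such that*

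$$\liminf_{n\to\infty}\frac{1-\rho(\beta,\gamma_1,\gamma_2)}{1-\rho(\beta,0,0)}>1$$

*if and only if*

$$\alpha>\frac53\qquad\text{and}\qquad\frac2{2\alpha-3}<k<\frac2{2-\alpha}.$$

*Proof.* Put $s=\beta/L\in(0,1]$, so that $s=1$ is the GADMM. If $s\le\frac12$, Lemma 4.2 gives $1-\rho\le(\alpha+o(1))\min\{\beta t,1/\beta\}$, and there is no gain. For $s\ge\frac12$, Theorem 4.1 gives

$$1-\rho\sim\frac\alpha\beta\min\{\beta^2t,\ f(s),\ 2s\},\qquad f(s)=s+\frac{p\beta}2\big(s+(1-\alpha)s^2\big).$$

If $k(2-\alpha)\ge2$, then $f(1)\ge2-o(1)$, and there is no gain. Otherwise $f$ converges to a polynomial $f_\infty$ of degree at most two, with

$$f_\infty(1)<2,\qquad f_\infty'(0)>0,\qquad f_\infty'(1)=1-k(2\alpha-3)/2.$$

If $f'_\infty(1)\ge0$, then $f_\infty$ increases on $[0,1]$, and again there is no gain. If $f_\infty'(1)<0$, then $k>0$, so $\beta^2t\to\infty$, and any fixed $s$ slightly below $1$ gives a gain. The condition is thus $k(2-\alpha)<2<k(2\alpha-3)$, which is the stated one. ∎

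**Remark 4.1.** The results of [7, 8, 9, 10] cover broad classes of problems and give a factor below one that depends on the instance. On the random problem (1.1), Theorem 4.1 gives matching upper and lower bounds in terms of $n$, $h$, $\sigma$ and the parameters alone. It includes the P-GADMM, the GADMM and the classical ADMM.

**Remark 4.2.** The factor $\rho$ describes the limit $k\to\infty$ at fixed $n$. We do not bound the length of the initial transient, and we treat only scalar proximal matrices.

## 5. Comparison with the numerical experiments

We report no new computations, and compare instead with Table 1 of [7]. The off-diagonal entries there have the triangular density on $[-1,1]$, and the diagonal entries lie in $[0,2]$. So Condition (i) holds with $\sigma^2=1/6$. Reading the matrix bounds entrywise, as in [3], we have $h=h'=-\ell=0.1$. The parameters are $\beta=1$ and $\gamma_1=\gamma_2=2$.

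Corollary 4.1 suggests that $\alpha\cdot(\text{iterations})/\sqrt n$ should be roughly constant. The reported counts give the following values.

| $n$ | Iterations, $\alpha=0.5$ | Rescaled | Iterations, $\alpha=1.5$ | Rescaled |
|---|---|---|---|---|
| 50 | 412 | 29.1 | 117 | 24.8 |
| 100 | 571 | 28.6 | 172 | 25.8 |
| 200 | 811 | 28.7 | 290 | 30.8 |

The scaling in $n$ and $\alpha$ agrees with the corollary. The table does not confirm the constant, since six digits at the limiting rate would give about $56$. These dimensions are small, and the stopping rule of [7] compares increments with the first step, so it also depends on the transient.

By Corollary 4.1, the advantage of the DP-GADMM over the GADMM reported in [7] is not a leading-order effect on the rate. The penalty does have such an effect: for these data, Corollary 4.2 selects $\beta\approx2.02\,n^{1/4}$.

## 6. Conclusions

We have found the leading term of the linear convergence rate of the DP-GADMM for calibrating a random matrix. It depends on the distribution of the entries only through their variance. The best penalty balances the diagonal of the multiplier against an oscillation of the trace, and reduces the asymptotic number of iterations per digit from order $n^{1/2}$ to order $n^{1/4}$. Proximal terms improve the leading term only when $\alpha>5/3$ and the penalty has order $n^{3/10}$, which is already above the optimal one.
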